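\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\K}[2]{\mathcal{K}_{#1,#2}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\red}{\rightsquigarrow}
\newcommand{\GraphSAT}{\textsc{GraphSAT}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title[Symmetric GraphSAT]{Symmetric \GraphSAT{} -- an exponentially narrow
threshold for loopless hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A multi-hypergraph is totally satisfiable if every boolean formula with one
clause on each of its edges is satisfiable. Karve and Hirani named the
resulting decision problem GraphSAT and raised the question of which complete
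uniform hypergraphs have this property. The simplest sufficient condition is
that the weight, the sum of $2^{-|e|}$ over all edges $e$, be less than $1$.
We consider loopless multi-hypergraphs that are invariant under all
permutations of their $n$ vertices, and show that for them this condition can
be improved by an exponentially small amount and by no more: the largest weight
of a totally satisfiable one is $1+2^{-\Theta(n)}$. The usual probabilistic
argument gives an upper bound of order $n$. Our upper bound comes from a
construction of almost perfect coverings of the hypercube by subcubes with
prescribed directions, and our lower bound comes from a parity obstruction. We
deduce that, for all but $O(\log^2 N)$ values of $k\le N$, the complete
$k$-uniform hypergraph on $n$ vertices is totally satisfiable exactly when
$\binom nk<2^k$. We also solve two problems of Zaleski and Zeilberger on
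distinct DNF tautologies, to within one for all large $n$ and exactly for
almost all $n$.
\end{abstract}

\maketitle

\section{Introduction}
We study the \GraphSAT{} problem of Karve and Hirani \cite{KH} on hypergraphs
with full symmetry. A formula in conjunctive normal form (Cnf) lives on a
multi-hypergraph if its clauses, with the negations erased, are the edges. The
hypergraph is \emph{totally satisfiable} if all such formulae are satisfiable,
and \emph{unsatisfiable} otherwise. (Szeider \cite{Sz} had studied this
property of formulae under the name var-satisfiability.) Karve and Hirani close
their paper with a partial table of the status of $\K kn$, the complete
$k$-uniform hypergraph on $n$ vertices. Our goal is to fill in almost every row
of that table.

A clause on $k$ variables rules out a fraction $2^{-k}$ of all assignments. So
a hypergraph $\g g$ is totally satisfiable whenever its \emph{weight}
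$w(\g g)=\sum_e 2^{-|e|}$ is less than $1$. In the other direction, choosing
negations greedily or at random gives the following.

\begin{theorem*}[Lemma 7 in \cite{CGH}; see also Lemma 2.1 in \cite{Sch}]
A $k$-uniform hypergraph with $n$ vertices and at least $n2^k$ edges is
unsatisfiable.
\end{theorem*}

This leaves all weights between $1$ and $n$ undecided, and we know of no
earlier result that improves the order of this gap for $\K kn$. Let $W(n)$ be
the largest weight of a totally satisfiable multi-hypergraph on $n$ vertices
that is invariant under all permutations of the vertices and has no edges of
size one. In Theorem \ref{thm-threshold} (the threshold theorem) we prove that
\[
  1+2^{-0.96n}\;\le\; W(n)\;<\;1+2^{-cn}
\]
for an absolute constant $c>0$ and all large $n$. For complete hypergraphs, the
upper bound says that $\{0,1\}^n$ can be covered by one subcube of codimension
$k\ge2$ in each direction as soon as the total size of these subcubes exceeds
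$2^n$ by a fraction $2^{-cn}$.

The window is so narrow that very few binomial coefficients fit inside it. In
Theorem \ref{thm-complete} we deduce that, for all but $O(\log^2N)$ values of
$k\le N$ and for every $n\ge k$,
\[
  \K kn\text{ is unsatisfiable}\quad\Longleftrightarrow\quad \binom nk\ge 2^k .
\]
For each large exceptional $k$, the equivalence fails for only one $n$.

The closest earlier work uses a different language. Zaleski and Zeilberger
\cite{ZZ}, looking for a boolean analogue of Erd\H os's minimum modulus
problem, considered DNF tautologies in $n$ variables whose terms have distinct
supports. They posed two challenges: to make the shortest term as long as
possible, and to do the same with all terms of equal length. They recorded the
counting bounds and met them by computer for most $n\le14$. Kauers, Seidl and
Zeilberger \cite{KSZ} showed with a SAT solver that some of the remaining small
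cases are impossible. Corollary \ref{cor-dnf} shows that, in both challenges,
the counting bound is within one of the truth for all large $n$ and is exact
for almost all $n$.

Section \ref{sec-def} translates \GraphSAT{} into a covering problem. In
Section \ref{sec-tiling} we prove the tiling theorem (Theorem
\ref{thm-tiling}), which partitions the hypercube into subcubes whose
directions follow a product distribution up to an exponentially small error.
Section \ref{sec-rules} gives three rules for modifying graphs. They are based
on the leaf rule of \cite{KH}, a cyclic construction of Benjamini, Schramm and
Wilson \cite{BSW}, and a partition due to Savick\'y \cite{Sav}. Sections
\ref{sec-symmetric} and \ref{sec-complete} treat symmetric hypergraphs and
complete uniform hypergraphs respectively, and Section \ref{sec-conclusion}
lists some open questions.

\section{Definitions and notation}\label{sec-def}
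We write $[n]=\{1,\dots,n\}$ and $Q_n=\{0,1\}^n$. Logarithms are to base $2$,
and all implied constants are absolute. We denote the binary entropy function
by $H$ and use the standard estimates $\log\binom nk=nH(k/n)+O(\log n)$ and
$\sum_{i\le\delta n}\binom ni\le2^{H(\delta)n}$ for $\delta\le1/2$. We also use
the fact that a prime power dividing $\binom nk$ is at most $n$.

\subsection{Graphs as families of cubes}
As in \cite{KH}, a \emph{graph} means a multi-hypergraph, that is, a multiset
of subsets of $[n]$ called \emph{edges}. Our graphs are finite, and we allow
the empty edge in intermediate steps. A \emph{loop} is an edge of size one. The
sum $\g g+\g h$ is formed by adding multiplicities. The \emph{weight on} an
edge $e$ is $2^{-|e|}$ times its multiplicity, and $w(\g g)$ is the total
weight.

A \emph{cube on $e$} is the set of points of $Q_n$ with prescribed values on
$e$. Its \emph{free set} is $[n]\setminus e$ and its \emph{density} is
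$2^{-|e|}$. The assignments that falsify a clause on $e$ form a cube on $e$.
Hence \emph{a graph is unsatisfiable if and only if $Q_n$ can be covered by
choosing one cube on each copy of each edge}. In \cite{KH} the clauses on a
multi-edge must be distinct, and an edge of multiplicity above $2^{|e|}$ is
unsatisfiable by convention. This agrees with our criterion, since a repeated
cube can be exchanged for an unused one as long as there is one.

\subsection{Reductions}
We say that $\g g$ \emph{reduces} to $\g h$, written $\g g\red\g h$, if for
every choice of cubes on $\g h$ there is a choice of cubes on $\g g$ that
covers their union. This is essentially the $A\bot$-criterion of \cite{KH}. The
relation is transitive, every graph reduces to its subgraphs, and $\g g\red\g
h$ together with $\g g'\red\g h'$ gives $\g g+\g g'\red\g h+\g h'$. A graph
that reduces to an unsatisfiable graph is unsatisfiable.

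\subsection{Symmetric graphs}
A graph on $[n]$ is \emph{symmetric} if the multiplicity of a set depends only
on its size. Equivalently, it is a sum of copies of the graphs $\K kn$. We put
\[
  w(k,n)=w(\K kn)=\binom nk2^{-k}.
\]
The graph $\K1n$ has weight $n/2$ and is totally satisfiable, which is why we
exclude loops.

The concave function $H(x)-x$ has a single root $\alpha=0.7729\ldots$ in
$(0,1)$. It is positive on $(0,\alpha)$ and negative on $(\alpha,1]$. In
particular $H(0.77)=0.778\ldots>0.77$.

\begin{lemma}\label{lemma-small-edges}
If $n$ is large and $2\le k\le0.77n$, then $w(k,n)\ge n$, and so $\K kn$ is
unsatisfiable.
\end{lemma}
\begin{proof}
The sequence $w(k,n)$ is log-concave in $k$, so it suffices to check the two
ends of the range. There it equals $n(n-1)/8$ and $2^{(H(0.77)-0.77+o(1))n}$.
Now apply the theorem quoted in the introduction.
\end{proof}

\section{Tilings of the hypercube}\label{sec-tiling}
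The easiest way to partition the hypercube into cubes is by a decision tree.
All the cubes then fix the variable at the root, so the edges that miss this
vertex are wasted. In this section we build a partition in which the
coordinates are free almost independently of each other, each with a small
constant probability $\eta$.

Throughout the section, $r\ge64$ is a power of two and $d=r/64$. A set
$B\subseteq[r]$ is \emph{small} if $|B|\le d$. Since $H(1/64)<1/8$, there are
at most $2^{r/8}$ small sets. We write
$\mu_\eta(B)=\eta^{|B|}(1-\eta)^{r-|B|}$. For $0<\eta\le2^{-256}$ we have
\begin{equation}\label{eq-mu}
  \mu_\eta(\emptyset)\ge2^{-r/8},\qquad
  \sum_{|B|>d}\mu_\eta(B)\le2^r\eta^{d+1}\le\eta\,2^{-3r}.
\end{equation}

\subsection{Tilings with masses}
An \emph{$(r,\eta)$-tiling} is a partition of $Q_r$ into cubes with small free
sets, together with masses $\varphi(x,B)\ge0$ for $x\in Q_r$ and small $B$.
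Writing $D(x)$ for the free set of the cube containing $x$, we require that
\begin{enumerate}
\item[(T1)] $\varphi(x,B)=0$ unless $B\subseteq D(x)$;
\item[(T2)] $\sum_B\varphi(x,B)\le2^{-r}$ for every $x$;
\item[(T3)] $\sum_x\varphi(x,B)=\mu_\eta(B)$ for every small $B$.
\end{enumerate}
It is enough to define the masses for nonempty $B$, because the total room then
left in (T2) is at least $\mu_\eta(\emptyset)$.

\begin{lemma}\label{lemma-disjoint}
There are pairwise disjoint cubes $C_B\subseteq Q_r$, one with free set $B$ for
each small $B$. Consequently a $(64,2^{-256})$-tiling exists.
\end{lemma}
\begin{proof}
Choose the cubes one at a time. The cube through $x$ with free set $B$ meets a
given earlier cube for at most $2^{2d}$ points $x$, and $2^{r/8}2^{2d}<2^r$.
For the second claim, complete these cubes to a partition using single points,
and for each nonempty small $B$ put the mass $\mu_\eta(B)\le2^{-256}$ on one
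point of $C_B$.
\end{proof}

\begin{lemma}\label{lemma-doubling}
Let $r\ge128$ and $0<\eta\le2^{-256}$. If an $(r/2,\eta)$-tiling exists, then
so does an $(r,\eta')$-tiling, where $\eta'=(1-1/r)\eta$.
\end{lemma}
\begin{proof}
Take the product of two copies of the given tiling, multiplying the masses.
Call a small set \emph{balanced} if it has at most $d/2$ elements in each half
of $[r]$. The product satisfies (T1) and (T2), and it satisfies (T3) for
balanced sets.

We first make room for the unbalanced sets. Let $Z$ be the union of the cubes
$C_B$ of Lemma \ref{lemma-disjoint}, so that $|Z|\le2^{r/8+d}$. Translate $Z$
modulo $2$ by a uniformly random $z\in Q_r$, and call a cube of the product
\emph{damaged} if it meets $Z+z$. A given cube is damaged with probability at
most $2^{r/8+2d-r}$. For balanced $B$, let $\theta_B$ be the fraction of the
mass of $B$ that lies in damaged cubes. The expectation of $\sum_B\theta_B$ is
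at most $2^{r/4+2d-r}\le\theta$, where $\theta=2^{-r/2}$. Fix $z$ such that
$\theta_B\le\theta$ for all balanced $B$.

The new partition consists of the undamaged cubes, the cubes $C_B+z$, and
single points. For balanced nonempty $B$, discard the mass in damaged cubes and
scale the rest down to total $(1-\theta)\mu_\eta(B)$. An unbalanced small $B$
has $\mu_\eta(B)\le\eta^{r/128}\le2^{-r}$, so we may put the mass
$(1-\theta)\mu_\eta(B)$ on one point of $C_B+z$. Now (T1) and (T2) hold, and
every nonempty small $B$ has total mass $(1-\theta)\mu_\eta(B)$.

It remains to trade the factor $1-\theta$ for a decrease in $\eta$. For $1\le
i\le d$, let
\[
  a_i=(1-\theta)\binom ri\eta^i(1-\eta)^{r-i},\qquad
  b_i=\binom ri(\eta')^i(1-\eta')^{r-i}
\]
be the mass we have and the mass we want on sets of size $i$. By \eqref{eq-mu}
and by convexity respectively,
\begin{align*}
  \sum_i a_i&\ge1-(1-\eta)^r-\eta\,(r\theta+2^{-3r}),\\
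  \sum_i b_i&\le1-(1-\eta')^r\le1-(1-\eta)^r-\eta\,(1-\eta)^{r-1}.
\end{align*}
As $(1-\eta)^{r-1}\ge2^{-r/8}>r\theta+2^{-3r}$, we get $\sum a_i\ge\sum b_i$.
The ratio $a_i/b_i$ increases with $i$, so $\sum_{i\ge j}a_i\ge\sum_{i\ge
j}b_i$ for every $j$. By meeting the demands $b_d,b_{d-1},\dots,b_1$ in this
order, we find numbers $q_{ij}\ge0$, for $j\le i$, with $\sum_jq_{ij}\le1$ and
$\sum_ia_iq_{ij}=b_j$. Replace each mass $\varphi(x,B)$ with $|B|=i$ by
spreading a fraction $q_{ij}$ of it evenly over the $j$-subsets of $B$, at the
same point $x$, for each $j$. This preserves (T1) and (T2). By symmetry, every
$j$-set receives total mass $b_j/\binom rj$, which is (T3) for $\eta'$.
\end{proof}

\subsection{The tiling theorem}
\begin{thm}\label{thm-tiling}
For every power of two $r\ge64$, there are $\eta\in[2^{-257},2^{-256}]$ and a
partition of $Q_r$ into cubes with the following property. For each
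$U\subseteq[r]$, the number $u(U)$ of cubes on $U$ is either zero or satisfies
\begin{equation}\label{eq-tiling}
  u(U)+2^{r/4}\;\le\;(1+2^{-r/4})\,2^{|U|}\mu_\eta([r]\setminus U).
\end{equation}
\end{thm}
\begin{proof}
Since $\prod_{i\ge7}(1-2^{-i})\ge1/2$, Lemmas \ref{lemma-disjoint} and
\ref{lemma-doubling} give an $(r,\eta)$-tiling with $\eta$ in the stated range.
For small $D$ and nonempty $B\subseteq D$, let $y(D,B)$ be the sum of
$\varphi(x,B)$ over all $x$ with $D(x)=D$. Put $\lambda=2^{r/4+d-r}$. Allot to
$B$ exactly
\[
  \max\big\{0,\ \big\lfloor(y(D,B)-\lambda)\,2^{r-|D|}\big\rfloor\big\}
\]
of the cubes with free set $D$. By (T2) there are enough cubes to do this for
all $B$ at once. Cut the cubes allotted to $B$ into cubes with free set $B$,
and cut all cubes that were not allotted into points.

If a nonempty free set $B$ occurs in the new partition, then by (T3) its cubes
have total density at most $\mu_\eta(B)-\lambda$. Their number is therefore at
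most $2^{r-|B|}\mu_\eta(B)-2^{r/4}$, which gives \eqref{eq-tiling} for
$U\ne[r]$.

The density allotted to each of the at most $2^{r/4}$ pairs $(D,B)$ is at least
$y(D,B)-2\lambda$. Using \eqref{eq-mu}, the number of points satisfies
\[
  u([r])+2^{r/4}\le2^r\mu_\eta(\emptyset)+1+2^{r/2+d+1}+2^{r/4}
  \le2^r\mu_\eta(\emptyset)+2^{5r/8}
  \le(1+2^{-r/4})\,2^r\mu_\eta(\emptyset).\qedhere
\]
\end{proof}

\section{Graph reduction rules}\label{sec-rules}
We will reduce a symmetric graph to a blown-up version of the graph supporting
the partition in Theorem \ref{thm-tiling}. This requires rules that lose almost
no weight.

\subsection{Deleting vertices from multi-edges}
The first rule is one direction of the leaf rule of \cite{KH}, which holds at
any vertex. It is also the move used in graph pebbling \cite{Chung}.

\begin{lemma}\label{lemma-halving}
If $f\subseteq e$, then $2^{|e\setminus f|}$ copies of $e$ reduce to $f$.
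\end{lemma}
\begin{proof}
A cube on $f$ is the union of $2^{|e\setminus f|}$ cubes on $e$.
\end{proof}

We use this rule as follows. Divide the weight on $e$ into real shares. Any
share can then be \emph{moved} to a subset $f$ of $e$ with a loss of less than
$2^{-|f|}$, by rounding it down to a multiple of $2^{-|f|}$ and applying the
lemma.

\subsection{Collapsing cross-polytopes}
Lemma \ref{lemma-halving} is useful only when multiplicities are large. The
second rule creates large multiplicities from a graph without repeated edges.

For a set $J$ of disjoint pairs of vertices, let $\widehat J$ denote their
union. If $J$ is nonempty and $e$ is disjoint from $\widehat J$, the
\emph{cell} $\g X(e,J)$ is the graph of the $2^{|J|}$ edges formed by adding to
$e$ one vertex from each pair. These are the facets of a cross-polytope joined
to $e$. The cell has the same weight as the single edge $e$. The cubes in the
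next proof are the cycles that wind once around the wrapped extended butterfly
of Benjamini, Schramm and Wilson \cite{BSW}, with two vertices per time slice.

\begin{lemma}\label{lemma-cross}
Fix a set $P$ of at most $m$ disjoint pairs, all disjoint from $e$.
\begin{enumerate}
\item[(a)] If $I\subseteq J\subseteq P$ and $J\neq\emptyset$, then $\g X(e,J)$
together with $2^{|I|}$ copies of $e\cup\widehat I$ reduces to $e$.
\item[(b)] If $J_1,\dots,J_{m+1}\subseteq P$ are nonempty, then $\sum_i\g
X(e,J_i)\red e$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write each pair as $p=\{p_0,p_1\}$, and work modulo $2$. Let $C$ be a cube on
$e$ and let $\beta$ be a bit. We claim that some choice of cubes on $\g X(e,J)$
covers every $x\in C$ except those satisfying
\begin{equation}\label{eq-exceptional}
  x(p_0)\ne x(p_1)\ \text{ for all }p\in J,\qquad\text{and}\qquad
  \sum_{p\in J}x(p_0)=\beta .
\end{equation}
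List the pairs of $J$ as $p^1,\dots,p^j$. For $a\in\{0,1\}^j$, on the edge
$e\cup\{p^1_{a_1},\dots,p^j_{a_j}\}$ choose the subcube of $C$ given by
\[
  x(p^i_{a_i})=a_{i+1}\quad(1\le i<j),\qquad x(p^j_{a_j})=a_1+\beta+1 .
\]
A point $x\in C$ defines maps $\psi_i(s)=x(p^i_s)$ from $\{0,1\}$ to itself. It
is covered exactly when the map
$\Psi(s)=\psi_j\circ\dots\circ\psi_1(s)+\beta+1$ has a fixed point. If some
$\psi_i$ is constant, then so is $\Psi$, and there is a fixed point. Otherwise
$\Psi(s)=s+\sum_ix(p^i_0)+\beta+1$. This proves the claim.

For (a), the points satisfying \eqref{eq-exceptional} show at most $2^{|I|}$
patterns on $\widehat I$, so the extra copies cover them. For (b), the
indicator vectors of the $J_i$ are linearly dependent over $\mathbb F_2$. Take
a nonempty subfamily that sums to zero, and choose its bits $\beta$ to sum to
one. No point satisfies \eqref{eq-exceptional} for all members of this
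subfamily.
\end{proof}

\subsection{Replacing vertices by tetrahedra}
Theorem \ref{thm-tiling} uses edges that contain nearly all the vertices,
whereas our edges may contain only about $77\%$ of them. The third rule bridges
this gap. It rests on Savick\'y's partition of $Q_4$ \cite{Sav}, which is also
iterated by Kothari, Racicot-Desloges and Santha \cite{KRS}:
\[
  \tau=0:\quad 001{*},\ \ 0{*}01,\ \ 01{*}0,\ \ {*}000;\qquad\qquad
  \tau=1:\quad 110{*},\ \ 1{*}10,\ \ 10{*}1,\ \ {*}111 .
\]
These eight cubes define a function $\tau:Q_4\to\{0,1\}$. Each of its two
fibres is a union of four cubes, one on each face of the tetrahedron.

A \emph{block of depth $0$} is a vertex, and a \emph{block of depth $\ell+1$}
consists of four disjoint blocks of depth $\ell$. A block of depth $0$ is its
own only \emph{facet}. A facet of a deeper block is the union of one facet from
each of three of its four sub-blocks. By induction, a block of depth $\ell$ has
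$2^{3^\ell-1}$ facets, each of size $3^\ell$. Given $r$ disjoint blocks of
depth $\ell$ and $U\subseteq[r]$, let $\T(U)$ be the family of unions of one
facet from each block indexed by $U$. Thus
\begin{equation}\label{eq-facets}
  |\T(U)|=2^{|s|-|U|}\qquad\text{for every }s\in\T(U).
\end{equation}

\begin{lemma}\label{lemma-tetra}
If a graph on $[r]$ is unsatisfiable, then so is the graph obtained by
replacing each copy of each edge $U$ by the edges of $\T(U)$.
\end{lemma}
\begin{proof}
Iterating $\tau$ assigns a bit to each assignment on a block. By induction,
each fibre of this function is a union of cubes, one on each facet. Apply the
function to all $r$ blocks. The preimage of a cube on $U$ is then a union of
cubes, one on each member of $\T(U)$. So a covering of $Q_r$ pulls back to a
covering of the required kind.
\end{proof}

A \emph{$p$-random} subset contains each element independently with probability
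$p$. The next lemma is a standard amplification argument.

\begin{lemma}\label{lemma-sampling}
There is a constant $\ell$ such that the following holds for every
$\eta\in[2^{-257},1)$. From a $0.769$-random subset of a block of depth $\ell$
one can select, using extra randomness, a subset that is empty with probability
$\eta$ and is otherwise a uniformly random facet.
\end{lemma}
\begin{proof}
Call a vertex good if it lies in the random subset, and call a deeper block
good if at least three of its sub-blocks are good. In a good block, select
three good sub-blocks uniformly at random and recurse. By symmetry and
induction, the selected facet is uniform given that the block is good. The
probability $p_\ell$ of being good satisfies $p_0=0.769$ and
\[
  p_{\ell+1}-p_\ell=4p_\ell^3-3p_\ell^4-p_\ell
  =p_\ell(1-p_\ell)(3p_\ell^2-p_\ell-1).
\]
The last factor is positive above $(1+\sqrt{13})/6=0.7675\ldots$, so $p_\ell$
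increases to $1$. Take $\ell$ with $p_\ell\ge1-2^{-257}$, and keep the selected
facet with probability $(1-\eta)/p_\ell$.
\end{proof}

\section{Satisfiability of symmetric hypergraphs}\label{sec-symmetric}
We can now state the threshold theorem. Part (a) is proved in
\S\ref{sec-upper}, and part (b) in \S\ref{sec-parity} and \S\ref{sec-lower}.

\begin{thm}\label{thm-threshold}
There is a constant $c>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] Every loopless symmetric graph on $n$ vertices of weight at least
$1+2^{-cn}$ is unsatisfiable.
\item[(b)] Some loopless symmetric graph on $n$ vertices of weight at least
$1+2^{-0.96n}$ is totally satisfiable.
\end{enumerate}
\end{thm}

\subsection{Constructing an unsatisfiable Cnf}\label{sec-upper}
\begin{proof}[Proof of Theorem \ref{thm-threshold}(a)]
Let $\g g$ be a loopless symmetric graph of weight $w\ge1$. By Lemma
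\ref{lemma-small-edges} we may assume that all its edges have size greater than
$0.77n$.

Let $\ell$ be as in Lemma \ref{lemma-sampling}, and let $r$ be the largest
power of two with $r4^\ell+1\le n/1000$. Then $r=\Theta(n)$. Take $\eta$ and
$u$ from Theorem \ref{thm-tiling}. Let $R\subseteq[n]$ consist of $r$ blocks of
depth $\ell$, with one more vertex if this is needed to make $n-|R|$ even.
Divide the other vertices into $m$ pairs, numbered $1,\dots,m$.

To an edge $T$ we attach its size $k$, the set $A=T\cap R$, the set
$F\subseteq[m]$ of pairs contained in $T$, and the set $J$ of pairs that meet
$T$ in one vertex. Its \emph{core} is $A\cup\widehat F$. Put $q=(k-|A|)/2m$, so
that $q\ge0.769$. We call $T$, or the triple $(k,A,F)$, \emph{typical} if
\begin{equation}\label{eq-typical}
  \big|\,|F\cap[i]|-q^2i\,\big|\le r/32\qquad\text{for all }i\le m .
\end{equation}
Note that $r/32\le\varepsilon m$, where $\varepsilon=10^{-4}$.

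\smallskip\noindent\textbf{Step 1. Choosing destinations.}
Let $T$ be a random edge, chosen with probability proportional to the weight on
it. Given $k$, it is a uniformly random $k$-set. Reveal the vertices of $R$ one
at a time. Given $k$ and the past, each lies in $T$ with some probability
$\pi\ge(k-|R|)/n\ge0.769$. If it does, retain it with probability $0.769/\pi$.
The retained vertices form a $0.769$-random subset of $R$. Apply Lemma
\ref{lemma-sampling} independently in each block, and let $S\subseteq A$ be the
union of the selected sets. By \eqref{eq-facets},
\begin{equation}\label{eq-law}
  2^{|s|}\Pr(S=s)=2^{|U|}\mu_\eta([r]\setminus U)\qquad\text{for }s\in\T(U).
\end{equation}

Given $k$, $A$ and $S$, the set $T\setminus R$ is a uniformly random subset of
$[n]\setminus R$ of size $2mq$. A $q$-random subset has this size with
probability at least $1/(n+1)$, since it is the most likely size. By
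Hoeffding's inequality, a $q$-random subset violates \eqref{eq-typical} with
probability at most $2m\exp(-2(r/32)^2/m)$. Hence, uniformly in $s$,
\begin{equation}\label{eq-mostly}
  \Pr(T\text{ typical},\,S=s)\ge(1-2^{-\Omega(n)})\Pr(S=s).
\end{equation}
The remaining steps carry the weight from $T$ to $S$.

\smallskip\noindent\textbf{Step 2. Passing to cores.}
First consider one copy of $\K kn$ in $\g g$ with $k\le0.9n$, and fix $A$. Here
$0.769\le q\le0.901$. The edges with given $F$ and nonempty $J$ form the cell
$\g X(A\cup\widehat F,J)$, which we say lies \emph{over} $F$. If $|F|=f$, then
$J$ has size $j=2mq-2f$, and $z=m-f-j$ pairs are missed entirely. There are
$M_f=\binom{m-f}{j}$ cells over $F$.

Let $t=\lfloor\varepsilon m\rfloor$. If $(k,A,F)$ is typical, then $f/m$ and
$z/m$ are within $\varepsilon$ of $q^2$ and $(1-q)^2$, and $j/m$ is within
$2\varepsilon$ of $2q(1-q)$. Therefore $j>2t$, $z\ge t$, and
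\begin{equation}\label{eq-third}
  \frac{(f+t)(z+t)}{(j-2t)^2}\le
  \frac{(q^2+2\varepsilon)\big((1-q)^2+2\varepsilon\big)}
       {\big(2q(1-q)-4\varepsilon\big)^2}<\frac13 .
\end{equation}

Label each cell over a typical $F$ by a $t$-subset $I$ of its set $J$.
Splitting every cell evenly among its possible labels would load all labels
equally. So, by integrality of network flows, we can label the cells over $F$
using each label at most $\lceil M_f/\binom{m-f}t\rceil\le2M_f/\binom{m-f}t$
times. The last inequality holds because $t\le j\le m-f-t$.

Each labelled cell \emph{requests} $2^t$ copies of the edge
$A\cup\widehat F\cup\widehat I$. For a set $F'$ of $f+t$ pairs, the number of
copies of $A\cup\widehat{F'}$ requested is at most
\[
  2^t\binom{f+t}t\frac{2M_f}{\binom{m-f}t}
  =2^{t+1}M_{f+t}\,\frac{(f+t)!\,(z+t)!\,(j-2t)!}{f!\,z!\,j!}
  \le2\,(2/3)^t\,M_{f+t},
\]
by \eqref{eq-third}. For each requested copy, set aside $m+1$ cells over $F'$
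and reduce them to that copy by Lemma \ref{lemma-cross}(b). This uses at most a
fraction $\sigma=2(m+1)(2/3)^t=2^{-\Omega(n)}$ of the cells over any $F'$. Then
use Lemma \ref{lemma-cross}(a) to reduce each labelled cell that was not set
aside to its core. For each typical $(k,A,F)$, at least a fraction $1-\sigma$
of its weight arrives at the core.

Now consider the edges with $k>0.9n$. There are at most $2^{H(0.1)n}\le2^{n/2}$
distinct ones, and their cores have size $k-|J|\ge k-(n-k)>0.8n$. Move the
weight on each to its core by Lemma \ref{lemma-halving}. The total loss is at
most $2^{-0.3n}$.

After this step, for all $A_0\subseteq R$ and $F_0\subseteq[m]$, the weight on
$A_0\cup\widehat{F_0}$ is at least
\[
  (1-\sigma)\,w\Pr(T\text{ typical},\,A=A_0,\,F=F_0)-\lambda(A_0,F_0),
\]
where the numbers $\lambda(A_0,F_0)\ge0$ sum to at most $2^{-0.3n}$. Give each
$s\subseteq A_0$ the share
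\[
  \max\big\{0,\ (1-\sigma)\,w\Pr(T\text{ typical},\,A=A_0,\,F=F_0,\,S=s)
  -\lambda(A_0,F_0)\big\}.
\]
These shares sum to at most the available weight, and we discard the rest.
Since $|s|\le n/1000$, the shares of a fixed $s$ total at least
$(1-\sigma)\,w\Pr(T\text{ typical},\,S=s)-2^{-|s|}$.

\smallskip\noindent\textbf{Step 3. Deleting the unselected vertices of $R$.}
Move each share of $s$ from $A_0\cup\widehat{F_0}$ to $s\cup\widehat{F_0}$. A
nonzero share has $|F_0|\ge0.59m$ by \eqref{eq-typical}. So the total loss for
a fixed $s$ is at most
\[
  2^{|R|}\,2^m\cdot2^{-|s|}\,4^{-0.59m}\le2^{-|s|}.
\]

\smallskip\noindent\textbf{Step 4. Deleting the pairs.}
For $i=m,m-1,\dots,1$ in turn, consider each edge $s\cup\widehat G$ that
contains the $i$th pair, and move all the weight on it to the edge obtained by
deleting that pair. At this stage $G=F\cap[i]$ for some typical triple
$(k,A,F)$. Since $q^2>1/2$, we have $|G|\ge i/2-r/32$. There are at most $2^i$
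such sets $G$, so the loss for fixed $s$ and $i$ is at most
\[
  2^i\cdot2^{-|s|}\,4^{1-i/2+r/32}=2^{-|s|}\cdot4\cdot2^{r/16}.
\]

\smallskip\noindent\textbf{Step 5. Comparing with the tiling.}
We have reduced $\g g$ to a graph on $R$. By \eqref{eq-law} and
\eqref{eq-mostly}, each $s\in\T(U)$ has multiplicity at least
\[
  (1-2^{-\Omega(n)})\,w\,2^{|U|}\mu_\eta([r]\setminus U)-2-4m\,2^{r/16}
\]
in this graph. For large $n$ we have $2+4m2^{r/16}\le2^{r/4}$. If $c$ is a
sufficiently small constant and $w\ge1+2^{-cn}$, we also have
$(1-2^{-\Omega(n)})w\ge1+2^{-r/4}$. By \eqref{eq-tiling}, the multiplicity of
$s$ is then at least $u(U)$. The families $\T(U)$ are pairwise disjoint, and
the graph on $[r]$ with multiplicities $u$ is unsatisfiable. Lemma
\ref{lemma-tetra} now shows that $\g g$ is unsatisfiable.
\end{proof}

\subsection{A parity obstruction}\label{sec-parity}
Zaleski and Zeilberger \cite{ZZ} observe that cubes with distinct directions
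cannot form a nontrivial partition of the hypercube. A rank argument, in the
spirit of Rao's bound for orthogonal arrays, shows how much overlap is forced
when all directions of the smallest dimension are used.

We need Wilson's rank formula \cite{Wil}. If $a\le\min\{s,n-s\}$, the inclusion
matrix of $a$-subsets against $s$-subsets of $[n]$ has rank over $\mathbb F_2$
equal to the sum of $\binom ni-\binom n{i-1}$ over those $0\le i\le a$ for
which $\binom{s-i}{a-i}$ is odd. Here $\binom n{-1}=0$. The term $i=a$ is
always present.

\begin{prop}\label{prop-parity}
Let $1\le k\le n$ and $a=\lfloor(n-k)/2\rfloor$. Let $\g g$ be a graph on $[n]$
with no edge of size greater than $k$, in which every $k$-set has odd
multiplicity. If $\g g$ is unsatisfiable, then
\[
  w(\g g)\ge1+2^{-n}\left(\binom na-\binom n{a-1}\right).
\]
\end{prop}
\begin{proof}
Take a covering, and let $E(x)+1$ be the number of cubes containing $x$. Then
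$E\ge0$ and $\sum_xE(x)=2^n(w(\g g)-1)$. Put $d=n-k$ and $x^B=\prod_{i\in
B}x_i$.

Let $|B|\le d$. The set $\{x:x^B=1\}$ has even size. A cube on $e$ meets it in
$0$ or $2^{n-|e\cup B|}$ points. As $|e|\le k$, this number is odd exactly when
$|B|=d$ and $e$ is the complement of $B$. Hence $\sum_xE(x)x^B$ is odd if and
only if $|B|=d$.

Consider the matrix over $\mathbb F_2$ with entries $\sum_xE(x)x^Ax^B$, where
$|A|=a$ and $|B|=d-a$. It is a sum of $\sum_xE(x)$ matrices of rank at most
one. On the other hand, an entry equals $1$ exactly when $A$ and $B$ are
disjoint. After complementing $B$, this is the inclusion matrix of $a$-sets
against $(k+a)$-sets, whose rank is at least $\binom na-\binom n{a-1}$.
\end{proof}

\subsection{Totally satisfiable graphs of weight above one}\label{sec-lower}
It remains to find a symmetric graph whose weight falls in the short interval
given by Proposition \ref{prop-parity}.

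\begin{proof}[Proof of Theorem \ref{thm-threshold}(b)]
Let $d=\lfloor n/100\rfloor$ and $D=\lfloor0.19n\rfloor$. Put $v_i=\binom
ni2^i=2^nw(n-i,n)$, and let $\gamma=\gcd(v_{d+1},\dots,v_D)$.

We first bound $\gamma$, which divides $v_{d+1}$. The primes $p\le\sqrt n$
contribute at most $2^{d+1}n^{\sqrt n}$, and each larger prime divides $\gamma$
at most once. If $\sqrt n<p\le n/6$, then some $i$ with $d<i\le D$ is a
multiple of $p$, and $p\nmid\binom ni$ by Lucas's theorem. If $p>n/6$ divides
$\binom n{d+1}$, then $jp\in[n-d,n]$ for some $j\le5$. By the prime number
theorem, the product of these primes is at most
$\exp\big((1+\frac12+\dots+\frac15)d+o(n)\big)$. Since $1+\frac{137}{60}\log
e<4.3$, we get $\gamma\le2^{0.043n}$ for large $n$.

Let $a=\lfloor d/2\rfloor$ and $L=\binom na-\binom n{a-1}$. As
$H(0.005)>0.045$, we have $L\ge2^{0.045n}>2\gamma$. So there is a multiple $M$
of $\gamma$ with
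\[
  2^n+L/2\le v_d+M<2^n+L .
\]
Modulo $v_{d+1}$, every multiple of $\gamma$ is a sum of terms from
$v_{d+1},\dots,v_D$. A shortest such sum has fewer than $v_{d+1}$ terms, since
its partial sums are distinct residues. It is therefore less than $v_{d+1}v_D$.
Because $H(0.01)+0.01+H(0.19)+0.19<0.99$, we have $v_{d+1}v_D<2^{0.99n}<M$.
Hence $M=\sum_{i=d+1}^Dm_iv_i$ for some integers $m_i\ge0$.

The graph $\K{n-d}n+\sum_im_i\K{n-i}n$ is loopless and symmetric, and has
weight $2^{-n}(v_d+M)$. By Proposition \ref{prop-parity} it is totally
satisfiable. Its weight is at least $1+2^{-n-1}L\ge1+2^{-0.96n}$.
\end{proof}

\section{Satisfiability of complete uniform hypergraphs}\label{sec-complete}
Call a pair $(k,n)$ with $k\ge2$ \emph{critical} if $1\le w(k,n)<1+2^{-cn}$.
For large $n$, counting and the threshold theorem decide the status of $\K kn$
at all other pairs with $k\ge2$.

\subsection{Counting critical pairs}
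\begin{lemma}\label{lemma-critical}
There are $O(\log^2N)$ critical pairs with $n\le N$.
\end{lemma}
\begin{proof}
Fix $0<\delta\le1/2$ with $\delta+4H(\delta)<c$. Let $(k,n)$ and $(k',n')$ be
distinct critical pairs, with $n$ large and $n\le n'\le(1+\delta)n$. Put
$d=n-k$ and $d'=n'-k'$, and let $a=k'-k$ and $b=d'-d$.

By Lemma \ref{lemma-small-edges}, $\max\{d,d'\}\le\frac12\min\{k,k'\}$. In this
range, raising $k$ by one multiplies $\binom{k+d}k2^{-k}$ by at most $3/4$,
while raising $d$ by one multiplies it by at least $2$. Both weights are close
to $1$, so $a$ and $b$ are nonzero and have the same sign. Since $0\le
a+b\le\delta n$, both are positive. Now
\[
  \frac{w(k',n')}{w(k,n)}
  =\frac{\binom{n'}{a+b}\binom{a+b}a}{2^a\binom{k'}a\binom{d'}b}.
\]
The denominator is at most $2^{\delta n+2H(\delta)n'}\le2^{cn}$, and the
fraction differs from $1$ by less than $2^{-cn}$. It therefore equals $1$. Then
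$2^a$ divides $\binom{n'}{k'}$, so $1\le k'-k\le\log n'$.

Thus each range $x\le n\le(1+\delta)x$ with $x$ large contains $O(\log x)$
critical pairs. Summing over $O(\log N)$ such ranges gives the result.
\end{proof}

\subsection{The table of complete hypergraphs}
For $k\ge2$, let $b(k)$ be the least $n$ for which $\K kn$ is unsatisfiable.
Since $\K kn$ is a subgraph of $\K k{n+1}$, this number determines the whole
$k$th row of the table in \cite{KH}. Let $b_0(k)$ be the least $n$ with $\binom
nk\ge2^k$.

\begin{thm}\label{thm-complete}
For all large $k$ we have $b_0(k)\le b(k)\le b_0(k)+1$. Moreover $b(k)=b_0(k)$
for all but $O(\log^2N)$ values of $k\le N$.
\end{thm}
\begin{proof}
The lower bound is the counting bound. Let $n=b_0(k)$, so that $k\le n\le2k$.
Then
\[
  w(k,n+1)=\frac{n+1}{n+1-k}\,w(k,n)\ge\frac32,
\]
and Theorem \ref{thm-threshold}(a) gives the upper bound. The same theorem
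gives $b(k)=n$ unless $(k,n)$ is critical. Now apply Lemma
\ref{lemma-critical}.
\end{proof}

\subsection{Distinct DNF tautologies}
The negation of an unsatisfiable Cnf is a DNF tautology. So the two challenges
of \cite{ZZ} ask for the largest $k$ such that $\sum_{i\ge k}\K in$ is
unsatisfiable, and for the largest $k$ such that $\K kn$ is unsatisfiable. Call
these numbers $A_n^*$ and $B_n^*$. Let $A_n$ and $B_n$ be the largest $k$ for
which the respective graph has weight at least $1$.

\begin{cor}\label{cor-dnf}
For all large $n$ we have $A_n-1\le A_n^*\le A_n$ and $B_n-1\le B_n^*\le B_n$.
Moreover $B_n^*=B_n$ for all but $O(\log^2N)$ values of $n\le N$, and
$A_n^*=A_n$ for all $n$ outside a set of density zero.
\end{cor}
\begin{proof}
By the entropy estimate, $A_n/n$ and $B_n/n$ tend to $\alpha$. For $i\ge0.77n$
and large $n$ we have $w(i-1,n)/w(i,n)=2i/(n-i+1)\ge6$. Lowering $k$ by one
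thus multiplies the weight of either graph by at least $6$, and the first claim
follows from Theorem \ref{thm-threshold}(a). The claim about $B_n^*$ follows
from Lemma \ref{lemma-critical}.

For the last claim, we show that the gaps between the $n$ with $A_n^*\ne A_n$
tend to infinity. Along these $n$, the weight $\sum_{i\ge A_n}w(i,n)$ tends to
$1$ by Theorem \ref{thm-threshold}(a). Its terms are asymptotically geometric
with ratio $(1-\alpha)/2\alpha$, so $w(A_n,n)$ tends to a positive limit.
Suppose that infinitely many pairs $n<n'$ of such integers have the same
difference. Then $A_{n'}-A_n$ is bounded too. Passing to a subsequence, we may
assume that $a=A_{n'}-A_n$ and $b=n'-n-a$ are constant. Taking the limit of
$w(A_n,n)/w(A_{n'},n')$ gives
\[
  (2\alpha)^a(1-\alpha)^b=1 .
\]
The equation $H(\alpha)=\alpha$ says that
$(2\alpha)^\alpha(1-\alpha)^{1-\alpha}=1$. Hence $\alpha=a/(a+b)$ with $a,b>0$.
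After dividing $a$ and $b$ by their greatest common divisor, we get
$(2a)^ab^b=(a+b)^{a+b}$. A prime dividing $ab$ would divide $a+b$, so $a=b=1$.
This contradicts $\alpha\ne1/2$.
\end{proof}

\subsection{Small cases}
Our theorems are asymptotic, so we record separately what happens in the range
tabulated in \cite{KH}. Two entries are marked unknown there. The graph $\K57$
has weight $21/32$ and is totally satisfiable. The graph $\K47$ is
unsatisfiable by the computation in \cite{ZZ}.

The table lists $\K35$ as unsatisfiable, whereas the SAT solver computation in
\cite{KSZ} finds the opposite. Here is a short proof that \cite{KSZ} is right.
It also shows that $b(k)>b_0(k)$ does occur.

\begin{prop}[\cite{KSZ}]
The graph $\K35$, of weight $5/4$, is totally satisfiable.
\end{prop}
\begin{proof}
Suppose there is a covering, and use coordinates $\pm1$. Removing one copy of
each point leaves a multiset $X$ of $40-32=8$ points. For nonempty $B$, let
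$\chi(B)=\sum_{x\in X}\prod_{i\in B}x_i$. This is a sum of one term $\pm4$ for
each edge containing $B$. So $\chi([5])=0$, and $\chi(B)=\pm4$ whenever $|B|$
is $2$ or $3$, because $|\chi(B)|\le8$.

Split $X$ according to the product of all five coordinates. This gives two
$4\times5$ sign matrices $X_+$ and $X_-$. For $B=\{i,j\}$, the inner product of
columns $i$ and $j$ in $X_\pm$ is $\frac12\big(\chi(B)\pm\chi([5]\setminus
B)\big)$. Hence these columns are parallel in one matrix and orthogonal in the
other. If two equivalence relations together contain all pairs, then one of
them does. So in one matrix all columns are parallel, and the other has five
pairwise orthogonal nonzero columns in $\mathbb R^4$. This is impossible.
\end{proof}

\section{Conclusion and future directions}\label{sec-conclusion}
On loopless symmetric graphs with $n$ vertices, comparing the weight with $1$
decides \GraphSAT{} outside a window of width $2^{-\Theta(n)}$, and a window of
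this form is unavoidable. This determines the status of the complete uniform
hypergraphs in all but $O(\log^2N)$ of the first $N$ rows.

\subsection{Future directions}
The constant $c$ given by our proof is very small, and we do not know whether
$\frac1n\log(W(n)-1)$ converges. For complete graphs, Proposition
\ref{prop-parity} shows that an excess weight of at least $2^{-n/2}$ is needed
for unsatisfiability when $n$ is large, since $H((1-\alpha)/2)>1/2$.

We expect that $b(k)=b_0(k)$ for all but finitely many $k$, but we have not
proved this. By the threshold theorem it would follow from the purely
arithmetic statement that there are only finitely many critical pairs.

\end{document}
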